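# Short Proofs for Soft Length Limited Huffman Coding and Its Hierarchical Memory Generalizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Banchhor, Gajjala, Sabharwal and Sen studied prefix codes of minimum length under a budget on the decoding cost. When the cost grows linearly beyond a length limit $D$, they solve the problem for $n$ sorted frequencies in $O(nD)$ time, using dynamic programming and Monge matrix searching. We show that Huffman's exchange argument removes the budget altogether: merge the two lightest characters for as long as the budget can pay for the merge, and then enforce $D$ as a hard limit. This gives a short, self-contained proof of their theorem.

We also give short proofs of their exact and approximation results for non-negative monotone costs and for memory hierarchies. For $m$ block levels, the exact running time improves from $O(n^{m+2})$ to $O(n^{m+1})$. All bounds count arithmetic operations at unit cost.

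## 1 Introduction

A prefix code is usually decoded through lookup tables, and long codewords send the decoder to slower memory. It is therefore natural to ask for the best compression available within a given decoding time. Banchhor, Gajjala, Sabharwal and Sen [BGSS20] posed three versions of this question and proved a theorem for each. We reprove all three, keeping their numbering.

The alphabet has $n\ge2$ characters with frequencies $0\le x_1\le\dots\le x_n$. A *prefix tree* $T$ is a binary tree whose leaves are the characters and whose internal nodes have two children. If character $i$ has depth $\ell_i$, the *code length* is
$$len(T)=\sum_i x_i\ell_i .$$

The first problem models a memory hierarchy. A *blocking scheme* consists of integer widths $w_1,\dots,w_m\ge1$ and access costs $q_1,\dots,q_m\ge0$. With $t_j=w_1+\dots+w_j$, block level $j$ consists of the depths $t_{j-1}+1,\dots,t_j$. A character in block level $j$ costs $q_1+\dots+q_j$ to decode. The *decode time* $\delta(T)$ is the sum of these costs, weighted by frequency.

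> **Problem Definition (COPT).** Given a blocking scheme and a bound $\Delta$, minimize $len(T)$ over prefix trees of height at most $t_m$ with $\delta(T)\le\Delta$.

**Theorem 1.1.**

**(a)** *COPT with $m$ block levels can be solved by dynamic programming in $O(n^{m+2})$ time. A variant of the algorithm takes $O(n^{m+1})$ time.*

**(b)** *For constant $m$ and $0<\epsilon\le1$, a feasible tree with code length at most $1+\epsilon$ times the optimum can be found in time $O\big(\frac{n^2}{\epsilon}\max(\frac1{\epsilon^2},\log^2 n)\big)$.*

In the second problem, every bit beyond a limit is charged at the same rate.

> **Problem Definition (Soft-LLHC).** Given an integer $D\ge1$, constants $z$ and $q\ge0$, and a bound $\mathcal P$, minimize $len(T)$ subject to $\sum_i x_i\,\big(z+q\max(\ell_i-D,0)\big)\le\mathcal P$.

This relaxes length limited Huffman coding (LLHC), which requires $\ell_i\le D$ for all $i$. The next theorem is the headline result of [BGSS20], and it is the one whose proof we simplify most.

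**Theorem 1.2.** *If the frequencies are given in sorted order, Soft-LLHC can be solved in $O(n+D\min(n,2^D))$ time. In particular, the time is both $O(nD)$ and $O(n+D2^D)$.*

The third problem allows arbitrary monotone costs.

> **Problem Definition (Gen-LLHC).** Given non-negative, non-decreasing functions $f,p$ on the positive integers and a bound $\mathcal P$, minimize $F(T)=\sum_i x_if(\ell_i)$ subject to $P(T)=\sum_i x_ip(\ell_i)\le\mathcal P$.

**Theorem 1.3.**

**(a)** *If the frequencies, the values of $p$, and $\mathcal P\ge1$ are integers, a dynamic program solves Gen-LLHC in $O(n^3\mathcal P)$ time.*

**(b)** *For $0<\epsilon\le1$, a dynamic program finds in $O(n^4/\epsilon)$ time a feasible tree whose objective value is at most $1+\epsilon$ times the optimum.*

*Remark 1.* As in [BGSS20], arithmetic operations, rounding and evaluations of $f$ and $p$ take unit time. The sign and integrality conditions above are implicit in that paper, whose exact table is indexed by the penalties $0,1,\dots,\mathcal P$. All our algorithms detect infeasible instances.

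*Remark 2.* Theorem 1.4 of [BGSS20] concerns a separate problem, Max-GHT, which has no budget. We do not treat it.

### 1.1 Related Work

Huffman's algorithm [Huf52] repeatedly merges the two lightest characters, and van Leeuwen [vL76] implemented it in linear time on sorted input. Larmore and Hirschberg [LH90] solved LLHC in $O(nD)$ time by Package-Merge. Golin and Zhang [GZ10] obtained the same bound from a dynamic program with the Monge property. A recent preprint of Chi and Lian [CL26] gives $O(n\log(D+1))$ for sorted positive frequencies.

The only earlier proof of Theorem 1.2 that we know is the one in [BGSS20]. It encodes trees by sequences of internal-node counts and solves a concave least weight subsequence problem below depth $D$. It then verifies a Monge inequality and runs the SMAWK algorithm on each of the upper $D$ levels. A lemma of [GZ10] is needed to show that the resulting sequence describes a tree.

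We use none of these ingredients. One exchange argument (Lemma 3.1), which to our knowledge is new, reduces the soft problem to the hard one. For the hard problem we include a complete proof of Package-Merge.

For Theorems 1.1 and 1.3 we combine known ideas, and the gain is in the length of the argument.

- We grow trees from the top, following Golin and Rote [GR98] and Golin, Xu and Yu [GXY08]. Placing one leaf at a time plays the role of the batching in [GXY08]. Every complete path in the resulting graph describes a tree. This removes both the characterization of valid sequences and the side condition in the recurrences of [BGSS20].
- Cost rounding, also used in [BGSS20], is standard for restricted shortest paths [Has92]. Our initial estimate of the optimum is that of Lorenz and Raz [LR01]. Searches for the rounding scale with no logarithmic overhead appear in [ESZ02, Hol17].
- Counting the characters in each block level, and pushing one leaf down inside a wide block, are ideas from [BGSS20]. Here a Kraft sum replaces the tree surgery of that paper and its four auxiliary statements.

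**Organization of the paper.** Section 2 recalls two textbook facts, which are all the background we use. Section 3 proves Theorem 1.2. Section 4 proves Theorem 1.3, and Section 5 proves Theorem 1.1. Section 6 concludes.

## 2 Preliminaries: two facts about prefix trees

Write $S_k=x_1+\dots+x_k$. Call a prefix tree *ordered* if $\ell_1\ge\dots\ge\ell_n$.

**Proposition 2.1.** *The leaves of any prefix tree can be relabelled so that the tree is ordered and characters $1$ and $2$ are siblings, without increasing $\sum_i x_ig(\ell_i)$ for any non-decreasing $g$.*

*Proof.* If $i<j$ and $\ell_i<\ell_j$, swapping $i$ and $j$ changes the sum by $(x_j-x_i)(g(\ell_i)-g(\ell_j))\le0$. Such swaps make the tree ordered. The deepest level contains two sibling leaves, and we may permute the labels within that level. ∎

**Proposition 2.2 (Kraft's inequality).** *The depths of a prefix tree satisfy $\sum_i2^{-\ell_i}=1$. Conversely, given integers $0\le\ell_i\le h$ with $\sum_i2^{-\ell_i}\le1$, one can build in $O(n(h+1))$ time a prefix tree in which each character $i$ has depth at most $\ell_i$.*

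*Proof.* Replacing two sibling leaves by their parent preserves the sum, which gives the first claim. For the second, put character $i$ on level $\ell_i$. For $d=h,\dots,1$, pair the nodes on level $d$ under new parents on level $d-1$, and move any unpaired node up one level. Level $0$ ends with $\lceil\sum_i2^{-\ell_i}\rceil=1$ node. ∎

## 3 Algorithm for the Soft-LLHC Problem

Define the *excess* of a tree by
$$E(T)=\sum_ix_i\max(\ell_i-D,0).$$
If $\mathcal P<zS_n$, no tree is feasible. Otherwise the constraint reads $E(T)\le B$, where $B=(\mathcal P-zS_n)/q\ge0$, and $B=\infty$ if $q=0$.

We will charge a Huffman merge to the budget before knowing its depth. This loses nothing: if even the deepest pair of leaves lies within the limit, the tree needs no budget at all.

**Lemma 3.1.** *Let $B\ge0$ and $s=x_1+x_2$.*

**(a)** *If $s>B$, the feasible trees are exactly those of height at most $D$.*

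**(b)** *If $s\le B$, replace characters $1$ and $2$ by one character of frequency $s$, and replace $B$ by $B-s$. This merged instance is feasible if and only if the original is. Splitting the new leaf in an optimal tree for it gives an optimal tree for the original.*

*Proof.* (a) A tree of height at most $D$ has excess $0$. Any other tree has two leaves deeper than $D$, and so has excess at least $s$.

(b) Suppose $T$ arises from $T'$ by splitting the new leaf, at depth $d$, into characters $1$ and $2$. Then
$$len(T)=len(T')+s,\qquad E(T)=\begin{cases}E(T')+s&\text{if }d\ge D,\\ E(T')&\text{if }d<D.\end{cases}$$
So every feasible $T'$ gives a feasible $T$ whose code length is larger by $s$.

Conversely, let $T$ be feasible. By Proposition 2.1 we may assume that $1$ and $2$ are siblings on the deepest level. Contract them to obtain $T'$. If $d\ge D$, then $E(T')=E(T)-s\le B-s$. If $d<D$, then no leaf is deeper than $D$, and $E(T')=0\le B-s$. So every feasible $T$ gives a feasible $T'$ whose code length is smaller by at least $s$. ∎

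By induction on $n$, Lemma 3.1 proves the following algorithm correct.

> **Algorithm 1** (for Theorem 1.2)
>
> 1. While at least two characters remain and the two lightest have total frequency $s\le B$, merge them and subtract $s$ from $B$.
> 2. Let $r$ characters remain. If $r>2^D$, report infeasibility. Otherwise find a tree for them of minimum code length among those of height at most $D$.
> 3. Undo the merges by splitting leaves.

Step 2 is trivial if $r=1$. Otherwise it is carried out by Package-Merge, which we now prove. We allow each character its own limit, since the proof is the same and Section 5 uses this form.

**Lemma 3.2 (after [LH90]).** *Given sorted frequencies and integer limits $1\le h_i\le h$, one can find in $O(nh)$ time a tree of minimum code length subject to $\ell_i\le h_i$ for all $i$, or report that none exists.*

*Proof.* Give character $i$ one coin of each *size* $2^{-1},\dots,2^{-h_i}$, each with *price* $x_i$. A *cover* is a set of coins of total size at least $n-1$.

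A tree within the limits gives a cover of price $len(T)$: take the $\ell_i$ largest coins of each character $i$, for a total size of $\sum_i(1-2^{-\ell_i})=n-1$. Conversely, if a cover contains $\ell_i$ coins of character $i$, then $n-1\le\sum_i(1-2^{-\ell_i})$. Proposition 2.2 then gives a tree within the limits whose code length is at most the price of the cover. So it suffices to find a cheapest cover.

For $d=h,\dots,1$, we eliminate the coins of the smallest size $2^{-d}$. All larger sizes, and the target $n-1$, are multiples of $2^{1-d}$. A cover with an odd number of smallest coins can therefore drop one. Hence, if these coins are listed by increasing price, some cheapest cover uses an initial segment of even length. So we may glue the first coin to the second, the third to the fourth, and so on, adding sizes and prices and discarding any leftover coin. At the end all coins have size $1$. Take the $n-1$ cheapest and unglue them. If there are fewer than $n-1$, no cover exists.

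In each round the glued coins come out sorted by price, and we merge them with the at most $n$ original coins of their size. By induction each list has at most $2n$ coins, so each round takes $O(n)$ time. ∎

*Time complexity.* The sums formed in Step 1 are non-decreasing. Keep the original characters in one queue and the merged characters in another, as in [vL76]. Both queues stay sorted, so each merge takes constant time, and the $r$ survivors can be listed in sorted order in $O(n)$ time. Lemma 3.2 is called only if $r\le\min(n,2^D)$, and takes $O(rD)$ time. Step 3 takes $O(n)$ time. This proves Theorem 1.2. ∎

*Example.* Take the frequencies $1,1,3,11,17,34$ from [BGSS20], with $D=3$ and $B=2$. Step 1 merges the two $1$s and stops. Step 2 gives $2,3,11,17,34$ the depths $3,3,3,3,1$. The output has depths $4,4,3,3,3,1$.

*Remark.* Any LLHC algorithm can serve in Step 2. For sorted positive frequencies, that of [CL26] solves Soft-LLHC in $O(n\log(D+1))$ total time. None of our theorems depends on this.

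## 4 Algorithms for the Gen-LLHC Problem

Fix a height bound $h\le n$ and put $f(0)=p(0)=0$. We grow a tree from the root, placing the heaviest characters first. The state $(d,k,a)$ records that we are at depth $d$, that characters $1,\dots,k$ are unplaced, and that $a$ nodes at this depth are still open. There are two moves.

- **Place:** $(d,k,a)\to(d,k-1,a-1)$, allowed if $a\ge1$. An open node becomes the leaf of character $k$. The cost and the penalty are $0$.
- **Descend:** $(d,k,a)\to(d+1,k,2a)$, allowed if $d<h$ and $0<2a\le k$. Every open node gets two children. The cost is $(f(d+1)-f(d))S_k$ and the penalty is $(p(d+1)-p(d))S_k$.

The states with $0\le d\le h$ and $0\le a\le k\le n$ form an acyclic graph $G_h$ with $O(n^2h)$ vertices and edges. Call a path *complete* if it runs from the source $(0,n,1)$ to a sink $(d,0,0)$.

A complete path builds an ordered tree $T$ of height at most $h$. Conversely, reading any such tree level by level gives a complete path with the same leaf depths. Character $i$ is charged in the descents from depths $0,\dots,\ell_i-1$, so the charges telescope: the path has cost $F(T)$ and penalty $P(T)$.

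By Proposition 2.1, it remains to find a cheapest complete path with penalty at most $\mathcal P$. We call a complete path *feasible* if it meets this bound.

### 4.1 Exact DP: Proof of Theorem 1.3(a)

Suppose each edge $e$ has a non-negative integer weight $\alpha(e)$ and a real weight $\beta(e)$. Let $A_b(v)$ be the least $\beta$-weight of a path from the source to $v$ with $\alpha$-weight at most $b$. Then $A_b=0$ at the source, and at every other vertex
$$A_b(v)=\min_{e=(v',v):\ \alpha(e)\le b}\big\{A_{b-\alpha(e)}(v')+\beta(e)\big\},\tag{1}$$
where an empty minimum is $\infty$. We fill the rows $b=0,1,\dots$ in turn, each in topological order, and recover paths by backtracking.

*Time complexity.* One row takes $O(n^2h)$ time. Take $h=n$, let $\alpha$ be the penalty and $\beta$ the cost, and return the best sink in row $\mathcal P$. The total time is $O(n^3\mathcal P)$. ∎

### 4.2 PTAS: Proof of Theorem 1.3(b)

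Theorem 1.3(b) is the case $h=n$ of the following statement.

**Theorem 4.1.** *Let $h\le n$ and $0<\epsilon\le1$. For Gen-LLHC restricted to trees of height at most $h$, one can find in $O(n^2h^2/\epsilon)$ time a feasible tree of value at most $1+\epsilon$ times the optimum $F^*$, or report that none is feasible.*

*Proof.* A shortest path computation on the penalties decides feasibility. Assume that a feasible path exists, so that $h\ge\log_2n$.

Let $u_0$ be the least edge cost such that some feasible path uses only edges of cost at most $u_0$. Sorting the costs and binary searching finds $u_0$, and such a path, in $O(n^2h\log n)=O(n^2h^2)$ time. A path has at most $h$ edges of non-zero cost, so
$$u_0\le F^*\le hu_0 .$$
If $u_0=0$, we are done.

Otherwise run the following round for $u=u_0,\ u_0/2,\ u_0/4,\dots$ Let $\alpha(e)=\lfloor \mathrm{cost}(e)/u\rfloor$ and let $\beta$ be the penalty. Fill the table (1) up to the first row $b$ in which some sink has value at most $\mathcal P$, and let $T$ be the corresponding feasible tree. An optimal path has $\alpha$-weight at most $F^*/u$, and rounding loses less than $u$ per descent. Hence
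$$ub\le F^*\le F(T)\le u(b+h).\tag{2}$$
If $b\ge h/\epsilon$, stop and return $T$. By (2), $F(T)\le(1+\epsilon)ub\le(1+\epsilon)F^*$.

*Time complexity.* The ratio $F^*/u$ starts in $[1,h]$ and doubles from round to round. In a round that does not stop, (2) gives $F^*/u<2h/\epsilon$. So the process ends, and the ratio never exceeds $4h/\epsilon$. A round fills $b+1\le2F^*/u$ rows. Summing the geometric series gives $O(h/\epsilon)$ rows in all, each taking $O(n^2h)$ time. ∎

## 5 Algorithms for the COPT Problem

COPT is Gen-LLHC with height at most $t_m$, with $f(d)=d$, and with $p(d)=q_1+\dots+q_j$ for $d$ in block level $j$. We may assume $m\le n$, since no tree reaches a later block level.

### 5.1 Proof of Theorem 1.1(a)

We guess how many characters pass each block boundary. For every integer sequence $n=k_0\ge k_1\ge\dots\ge k_m=0$ with
$$\sum_{j=1}^mq_jS_{k_{j-1}}\le\Delta,\tag{3}$$
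find a tree of minimum code length, if there is one, subject to the limits
$$\ell_i\le t_j\quad\text{whenever } i>k_j\qquad(1\le j\le m).\tag{4}$$
Return the best tree found.

Under (4), only characters $1,\dots,k_{j-1}$ can pay $q_j$. So every tree found is feasible, by (3). Conversely, an ordered optimal tree satisfies (3) and (4) when $k_j$ is the number of its leaves deeper than $t_j$. The output is therefore optimal.

*Time complexity.* There are at most $\binom{n+m-1}{m-1}\le2n^{m-1}$ sequences. For each, delete from $G_n$ the Place edges that violate (4), and compute a cheapest complete path by dynamic programming in $O(n^3)$ time. This gives $O(n^{m+2})$ in total. Using Lemma 3.2 instead, with the limits truncated at $n$, takes $O(n^2)$ per sequence and $O(n^{m+1})$ in total. ∎

### 5.2 Proof of Theorem 1.1(b)

We show that trees of small height suffice. Put
$$K=\lceil1/\epsilon\rceil,\qquad L=\lceil\log_2n\rceil,\qquad H=K+m(2L+1).$$

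**Lemma 5.1.** *For every feasible tree $T$ there is a feasible tree $T'$ of height at most $H$ with $len(T')\le(1+\epsilon)\,len(T)$.*

*Proof.* Assume that $T$ has height greater than $H$, so that $H<t_m$. Divide the depths $K+1,\dots,H$ into $m$ runs of $2L+1$ consecutive depths. There are only $m-1$ boundaries between block levels, so some run $d+1,\dots,d+2L+1$ lies within one block level.

The tree $T$ has an internal node at depth $d$. Below it there is a leaf $c$ with $d<\ell_c\le d+L$, since otherwise $T$ would have at least $2^{L+1}>n$ leaves. Set
$$\ell'_c=\ell_c+1,\qquad \ell'_i=\min(\ell_i,\ d+2L+1)\quad(i\ne c).$$
The first change lowers the sum $\sum_i2^{-\ell_i}$ by at least $2^{-d-L-1}$. The other changes raise it by at most $n2^{-d-2L-1}\le2^{-d-L-1}$. So Proposition 2.2 gives a tree $T'$ with depths at most $\ell'_i\le H$.

Only $c$ can have moved down, and if it did, it stayed in its block level. Hence $\delta(T')\le\delta(T)$. Since $\ell_c>K$, the code length grows by at most $x_c\le len(T)/\ell_c\le\epsilon\,len(T)$. ∎

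Apply Lemma 5.1 and Theorem 4.1, both with $\epsilon/3$ in place of $\epsilon$, taking $h=\min(H,t_m,n)$. The result is a feasible tree within a factor $(1+\epsilon/3)^2\le1+\epsilon$ of the optimum.

*Time complexity.* Since $h=O(1/\epsilon+m\log n)$, the time is $O\big(\frac{n^2}{\epsilon}(\frac1\epsilon+m\log n)^2\big)$. For constant $m$ this is the bound in Theorem 1.1(b). ∎

## 6 Conclusion and open problems

On sorted input, a budget for linear excess length can be removed by a linear-time greedy pass, leaving an ordinary length limited problem. Monotone penalties need only a graph with two kinds of moves.

Lemma 3.1 relies on every bit beyond $D$ having the same price. It would be interesting to know whether a similar reduction exists when the extra bits are read in groups of a fixed width. We also leave open whether the exponent $m+1$ in Theorem 1.1(a) can be lowered substantially.
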